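# Depth Scales from a Sign Flip

Claude

*Autonomous unpublished manuscript*

## Abstract

Schoenholz, Gilmer, Ganguli and Sohl-Dickstein showed that variances and correlations in a mean field neural network relax exponentially with depth. They computed the two depth scales and found that one of them diverges at the edge of chaos. We give a short proof of this theorem. It rests on the fact that any two values of a Gaussian correlation differ by the sign of one independent summand. The proof treats the ordered and chaotic phases together, and it uses no integration by parts, Fourier transform or Hermite expansion. The same identity shows that the divergence occurs on both sides of the transition, and that dropout with keep probability $\rho$ bounds the correlation depth scale by $1/\log(1/\rho)$. We also give a condition, verified for $\tanh$, under which the customary freezing of the variances can be removed.

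## 1 Introduction

How much a deep network retains about its inputs at initialization is a basic question in the theory of training. For wide networks, Poole et al. (2016) reduced it to two recursions, one for the variance of a signal and one for the correlation between two signals. The main theorem of Schoenholz et al. (2017) gives the rates at which these recursions converge. Its central step is to find the slope of the correlation map at a fixed point $c^*$.

We know of three approaches to that step.

The first, used in the two papers above, perturbs $c$ in the representation $cz_1+\sqrt{1-c^2}\,z_2$ (see also Martens et al., 2021). This produces a factor $c/\sqrt{1-c^2}$, which is removed by two integrations by parts and a cancellation. The factor is singular at $c=1$, the fixed point of the entire ordered phase, so that phase needs a second expansion or a limiting argument.

The second invokes the theorem of Price (1958). The work then lies in that theorem, which is proved by Fourier analysis (Voigtlaender, 2017; Kusuoka & Nakajima, 2026, Appendix B) or by interpolation and Gaussian integration by parts.

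The third expands the activation in Hermite polynomials (Daniely et al., 2016). It gives a detailed picture of the dynamics (Liang & Tran-Bach, 2020; Joudaki & Hofmann, 2024; Di Lillo et al., 2026). It requires completeness of the Hermite basis, Mehler's formula, and an identification of the differentiated series up to the endpoint $c=1$.

In this paper we compare two correlations directly, by reversing the sign of one Gaussian summand. Multiplying out two brackets gives the increment of the correlation map exactly, and the mean value theorem gives its slope. No singular factor appears, no terms have to cancel, and $c=1$ is not a special case. The whole proof is in Appendices 6.1 and 6.2. The remaining appendices prove additions to the theorem and are not needed for it.

What we contribute to the theorem is the route. The derivative formula that we reach is Price's. Expressing a change of correlation through a product of two sign-flip differences is standard on the Boolean cube (O'Donnell, 2014; Tassion & Vanneuville, 2020), and it is related to the resampling of Efron & Stein (1981). Our identity is a finite-step Gaussian version of that idea, which we have not seen used for this problem. The passage from a slope to exponential decay is the classical product argument of Koenigs (1884).

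## 2 Background

Consider a fully connected network with activation $\phi$, weight variance $\sigma_w^2/N>0$ at fan-in $N$, and bias variance $\sigma_b^2$. Like Schoenholz et al. (2017), we start from the mean field recursions of Poole et al. (2016).

Call a function *tame* if it is continuous and grows at most polynomially. We assume that $\phi$, $\phi'$ and $\phi''$ are tame and that $\phi$ is not affine. We do not need $\phi$ to be bounded. Throughout, $Z,Z_1,Z_2,Z_3$ are independent standard Gaussians. A *standard pair* is a centered Gaussian vector $(U,V)$ with unit variances. When its correlation is $c\in[-1,1]$ we write
$$
\langle f,g\rangle_c=\mathbb E[f(U)g(V)].
$$

The variance of the pre-activations for one input obeys $q_{l+1}=Q(q_l)$, where
$$
Q(q)=\sigma_w^2\,\mathbb E\big[\phi(\sqrt q\,Z)^2\big]+\sigma_b^2. \tag{1}
$$
For two inputs with variances $s_l^2$ and $t_l^2$ at layer $l$, the correlation obeys $c_{l+1}=C_l(c_l)$, where
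$$
C_l(c)=\frac{\sigma_w^2\,\langle\phi(s_l\,\cdot),\phi(t_l\,\cdot)\rangle_c+\sigma_b^2}{s_{l+1}t_{l+1}}. \tag{2}
$$

Schoenholz et al. assume that the limits $q^*$ and $c^*$ exist. Their derivations divide by $q^*$, so we take $q^*>0$, which is automatic if $\sigma_b>0$. To study correlations they freeze both variances at $q^*$. With $\psi(x)=\phi(\sqrt{q^*}x)$, eq. (2) then becomes
$$
C(c)=\frac{\sigma_w^2\,\langle\psi,\psi\rangle_c+\sigma_b^2}{q^*}. \tag{3}
$$
We work in this setting except in Section 3.1, which returns to eq. (2).

Since $Q(q^*)=q^*$, we have $C(1)=1$. The phases are distinguished by
$$
\chi_1=\sigma_w^2\,\mathbb E\big[\phi'(\sqrt{q^*}Z)^2\big].
$$
The network is *ordered* if $\chi_1<1$ and *chaotic* if $\chi_1>1$.

## 3 Sign Flips and Depth Scales

Two correlations $c<c'$ cut the interval $[-1,1]$ into three pieces. Give each piece an independent Gaussian whose variance is half its length:
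$$
S=\sqrt{\tfrac{1+c}{2}}\,Z_1,\qquad \eta=\sqrt{\tfrac{c'-c}{2}}\,Z_2,\qquad T=\sqrt{\tfrac{1-c'}{2}}\,Z_3. \tag{4}
$$
Put $X=S+T$ and $Y=S-T$. Each of the four pairs $(X\pm\eta,\,Y\pm\eta)$ is standard. Its correlation is $c'$ if the two signs agree and $c$ if they differ. Therefore
$$
\langle f,g\rangle_{c'}-\langle f,g\rangle_c=\tfrac12\,\mathbb E\Big[\big(f(X+\eta)-f(X-\eta)\big)\big(g(Y+\eta)-g(Y-\eta)\big)\Big]. \tag{5}
$$
Each bracket is $2\eta$ times a value of a derivative, and $2\eta^2=(c'-c)Z_2^2$. Shrinking the middle piece gives (Appendix 6.1)
$$
\frac{d}{dc}\langle f,g\rangle_c=\langle f',g'\rangle_c\qquad\text{for all }c\in[-1,1]. \tag{6}
$$

Both depth scales follow from eq. (6). Let $u_1^*,u_2^*$ be centered and jointly Gaussian, with variances $q^*$ and correlation $c^*$. Define
$$
\lambda_q=\chi_1+\sigma_w^2\,\mathbb E\big[\phi''(\sqrt{q^*}Z)\,\phi(\sqrt{q^*}Z)\big],\qquad
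\lambda_c=\sigma_w^2\,\mathbb E\big[\phi'(u_1^*)\,\phi'(u_2^*)\big], \tag{7}
$$
and set $\xi_x^{-1}=-\log|\lambda_x|$ for $x\in\{q,c\}$.

**Theorem** (Schoenholz et al., 2017). *Suppose that $q_{l+1}=Q(q_l)$ converges to $q^*>0$ and that $c_{l+1}=C(c_l)$ converges to $c^*$. For $x\in\{q,c\}$ let $\epsilon_l=x_l-x^*$.*

*(a) The residual satisfies $\epsilon_{l+1}=\lambda_x\epsilon_l+O(\epsilon_l^2)$.*

*(b) If no $\epsilon_l$ is zero, then $\epsilon_{l+1}/\epsilon_l\to\lambda_x$. If also $0<|\lambda_x|<1$, there is a constant $A>0$ such that*
$$
|\epsilon_l|=(A+o(1))\,e^{-l/\xi_x}.
$$

*(c) If $c^*=1$, as in the ordered phase, then $\xi_c^{-1}=-\log\chi_1$. Hence $\xi_c$ diverges as $\chi_1\uparrow1$.*

The proof is in Appendix 6.2. The conditions in (b) exclude only cases in which the exponential formula cannot hold. A residual that vanishes once stays zero. Otherwise, the ratio limit shows that decay is faster than every exponential if $\lambda_x=0$, slower than every exponential if $|\lambda_x|=1$, and impossible if $|\lambda_x|>1$.

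Part (c) approaches the transition from the ordered side. The positivity in eq. (5) also handles the chaotic side, where Schoenholz et al. observed the divergence numerically. In Appendix 6.3 we recover the known fact that every orbit with $|c_0|<1$ converges, with $c^*=1$ exactly when $\chi_1\le1$ (Daniely et al., 2016; Joudaki & Hofmann, 2024). We also show that $2-\chi_1\le\lambda_c<1$ in the chaotic phase. On both sides, therefore,
$$
\xi_c\ \ge\ \frac{-1}{\log(1-|\chi_1-1|)}\qquad\text{when }0<|\chi_1-1|<1. \tag{8}
$$

### 3.1 Unfrozen variances

Freezing is motivated by the expectation that variances relax faster than correlations. That condition is in fact sufficient. If $|\lambda_q|<\lambda_c<1$, an orbit of the exact recursion (2) that converges to $c^*$ satisfies
$$
c_l-c^*=(A+o(1))\,e^{-l/\xi_c}
$$
for some real $A$ (Appendix 6.4). If $\phi'>0$ and the initial variances are given, then $A$ vanishes for at most one initial correlation.

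For $\tanh$, Schoenholz et al. noted that $\lambda_q<\chi_1$, which compares the two rates in the ordered phase. We prove that $0<\lambda_q<\lambda_c$ in both phases.

### 3.2 Dropout

Suppose each unit is kept with probability $\rho\in(0,1)$ and rescaled by $1/\rho$, with independent masks for the two inputs. The rescaled mask has mean $1$ and second moment $1/\rho$. As Schoenholz et al. found, $\sigma_w^2$ therefore becomes $\sigma_w^2/\rho$ in eq. (1). The correlation map $\bar C$ is eq. (3), with the new variance fixed point $\bar q^*>0$ in place of $q^*$.

They showed that $\bar C(1)<1$ and predicted from this that $\xi_c$ no longer diverges. In Appendix 6.5 we prove the bound
$$
\xi_c\le\frac1{\log(1/\rho)}, \tag{9}
$$
uniformly in $\sigma_w$, $\sigma_b$ and $\phi$. For a fixed activation and weak dropout near criticality, Fernandez Sarmiento (2026) derives finer perturbative scaling laws.

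## 4 Gradient Backpropagation

For the backward pass, Schoenholz et al. treat the backward weights as independent of the forward weights. At constant width, their model for the variance $\tilde q_{aa}$ and, with frozen forward variances, the covariance $\tilde q_{ab}$ of the backpropagated errors reads
$$
\tilde q_{aa,l}=\sigma_w^2\,\mathbb E\big[\phi'(\sqrt{q_l}\,Z)^2\big]\,\tilde q_{aa,l+1},\qquad
\tilde q_{ab,l}=C'(c_l)\,\tilde q_{ab,l+1}.
$$
Here we have used eq. (6) to recognize the second multiplier.

By the mean value theorem the multipliers are $\chi_1+O(|q_l-q^*|)$ and $\lambda_c+O(|c_l-c^*|)$. Assume $|\lambda_q|<1$ for the first recursion and $0<\lambda_c<1$ for the second. Part (a) of the theorem then makes the errors summable. Taking products gives
$$
\tilde q_{aa,l}=(1+o(1))\,\chi_1^{L-l}\,\tilde q_{aa,L},\qquad
\tilde q_{ab,l}=(1+o(1))\,e^{-(L-l)/\xi_c}\,\tilde q_{ab,L}
$$
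as $l\to\infty$, uniformly in the depth $L\ge l$. Within this model, gradients vanish in the ordered phase and explode in the chaotic phase, while their covariance decays on the scale $\xi_c$.

## 5 Discussion

The distinction between $c^*<1$ and $c^*=1$ in the original proof comes from differentiating a square root. In eq. (5) the small quantity $\sqrt{c'-c}$ appears once in each bracket, so only its square survives. Each bracket also uses only one derivative of the activation. For the correlation map, $\phi''$ is needed only for the remainder and for convexity.

All of our statements concern the mean field recursions. The finding of Schoenholz et al. that trainable depth tracks a multiple of $\xi_c$ is experimental and is not part of the theorem. We also leave open the unfrozen recursion when $|\lambda_q|\ge\lambda_c$.

## 6 Appendix

Appendices 6.1 and 6.2 contain the complete proof of the theorem.

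### 6.1 The sign flip

**Result:**

For tame $f,g$ and $-1\le c<c'\le1$, eq. (5) holds, and $\langle f,g\rangle_c$ is continuous in $c$. If $f'$ and $g'$ are also tame, then eq. (6) holds, with one-sided derivatives at $\pm1$.

**Derivation:**

By eq. (4), each of $X\pm\eta$ and $Y\pm\eta$ has variance $1$. Also $\mathbb E[XY]=(c+c')/2$ and $\mathbb E[\eta^2]=(c'-c)/2$. Equal signs therefore give covariance $c'$, and opposite signs give covariance $c$. Multiplying out the right side of eq. (5) proves it.

By the mean value theorem, eq. (5) can be written
$$
\frac{\langle f,g\rangle_{c'}-\langle f,g\rangle_c}{c'-c}=\mathbb E\big[Z_2^2\,f'(\tilde X)\,g'(\tilde Y)\big],\qquad |\tilde X-X|,\ |\tilde Y-Y|\le|\eta|.
$$
Let $c,c'\to t\in[-1,1]$. Then $\eta\to0$, and $(\tilde X,\tilde Y)$ converges pointwise to a standard pair of correlation $t$ that is independent of $Z_2$. Both arguments are bounded in absolute value by $|Z_1|+|Z_2|+|Z_3|$, so dominated convergence gives the limit $\langle f',g'\rangle_t$. The same domination, applied directly to eq. (5), gives continuity. $\square$

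### 6.2 Both depth scales

**Result:**

The theorem of Section 3 holds.

**Derivation:**

*Two inputs.* Applying eq. (6) twice to eq. (3) shows that $C$ is twice continuously differentiable on $[-1,1]$, with
$$
C'(c^*)=\frac{\sigma_w^2}{q^*}\langle\psi',\psi'\rangle_{c^*}=\lambda_c.
$$
If $c^*=1$, then $u_1^*=u_2^*$ and $\lambda_c=\chi_1$. This is (c).

*One input.* For $f(x)=x$, the right side of eq. (6) is the constant $\mathbb E[g'(Z)]$. Comparing $c=1$ with $c=0$ gives Stein's identity $\mathbb E[Zg(Z)]=\mathbb E[g'(Z)]$. By tameness we may differentiate eq. (1) twice under the expectation, so $Q$ is twice continuously differentiable for $q>0$. Taking $g=\psi\psi'$, as in the original calculation, we get
$$
Q'(q^*)=\frac{\sigma_w^2}{q^*}\mathbb E\big[Z\psi(Z)\psi'(Z)\big]=\frac{\sigma_w^2}{q^*}\mathbb E\big[\psi'(Z)^2+\psi(Z)\psi''(Z)\big]=\lambda_q. \tag{10}
$$

*Iteration.* The limit $x^*$ is a fixed point by continuity, so Taylor's theorem gives (a). If no residual vanishes, then $\epsilon_{l+1}/\epsilon_l=\lambda_x+O(|\epsilon_l|)\to\lambda_x$. If also $0<|\lambda_x|<1$, the ratio test gives $\sum_l|\epsilon_l|<\infty$. Hence
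$$
\frac{\epsilon_l}{\lambda_x^l}=\epsilon_0\prod_{k<l}\frac{\epsilon_{k+1}}{\lambda_x\epsilon_k}=\epsilon_0\prod_{k<l}\big(1+O(|\epsilon_k|)\big)
$$
is an absolutely convergent product with no zero factor. Its limit is finite and nonzero, which is (b). $\square$

### 6.3 Both sides of the transition

**Result:**

If $|c_0|<1$, the orbit $c_{l+1}=C(c_l)$ converges. If $\chi_1\le1$, its limit is $1$. If $\chi_1>1$, its limit is the unique fixed point in $[0,1)$, and $2-\chi_1\le\lambda_c<1$.

**Derivation:**

Let $f$ be tame, let $0\le c\le1$, and put $h(z)=\mathbb E[f(\sqrt c\,z+\sqrt{1-c}\,Z_1)]$. Then $\langle f,f\rangle_{\pm c}=\mathbb E[h(Z)h(\pm Z)]$, so Cauchy–Schwarz gives
$$
|\langle f,f\rangle_{-c}|\le\langle f,f\rangle_c. \tag{11}
$$
Now take $g=f$ and $0\le c<c'$ in eq. (5), and condition on $\eta$. The two brackets are the same function evaluated at $X$ and at $Y$, which have equal variances and positive covariance. By eq. (11) the conditional expectation is nonnegative. Thus $\langle f,f\rangle_c$ is nonnegative and nondecreasing on $[0,1]$. Taking $f=\psi,\psi',\psi''$, we find that
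$$
C,\ C',\ C''\ \text{are nonnegative and nondecreasing on }[0,1]. \tag{12}
$$
Since $\phi$ is not affine, $C''(1)>0$. Hence $0\le C'<\chi_1$ on $[0,1)$. Together with eq. (11), this gives $C(c)\le C(|c|)<1$ for $|c|<1$.

For $0<c<1$, eq. (11) with $f=\psi'$ gives the first inequality in
$$
C(0)-C(-c)\le C(c)-C(0)<c\,\big(C(1)-C(0)\big)\le c. \tag{13}
$$
The second holds because $C$ is convex and not affine on $[0,1]$. So $C(-c)>-c$, and an orbit in $(-1,0)$ increases until it enters $[0,1)$, or else converges to $0$. An orbit in $[0,1)$ stays there and is monotone, by eq. (12). In all cases $c_l<1$ for every $l$, and $c_l$ converges to a fixed point $c^*\in[0,1]$.

If $\chi_1\le1$, then $C'<1$ on $[0,1)$. Hence $C(c)>c$ there, and $c^*=1$.

If $\chi_1>1$, the ratio limit in part (b) of the theorem rules out $c^*=1$. Both ends of $[c^*,1]$ are fixed points, so $C'$ has mean $1$ on this interval. It is continuous, nondecreasing, nonconstant and convex there. Its mean therefore exceeds its value at the left end and is at most the average of its two end values:
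$$
\lambda_c<1\le\tfrac12(\lambda_c+\chi_1).
$$
The same reasoning gives $C'<1$ on $[0,p]$ for any fixed point $p\in[0,1)$. So there is no fixed point in $[0,p)$, which proves uniqueness. $\square$

### 6.4 Two inputs with unfrozen variances

**Result:**

Let $s_l^2$ and $t_l^2$ be positive orbits of $Q$ converging to $q^*>0$. Suppose that $c_{l+1}=C_l(c_l)$ converges to $c^*$ and that $|\lambda_q|<\lambda_c<1$. Then $(c_l-c^*)/\lambda_c^l$ has a finite limit $A$. If $\phi'>0$, distinct initial correlations whose orbits converge to $c^*$ give distinct values of $A$.

For $\phi=\tanh$, the condition $|\lambda_q|<\lambda_c<1$ holds at the fixed point of Appendix 6.3 whenever $\chi_1\ne1$.

**Derivation:**

Choose $r$ and $\theta$ with $|\lambda_q|<r<\lambda_c<\theta<1$. By part (a) of the theorem, $s_l$ and $t_l$ equal $\sqrt{q^*}+O(r^l)$. By eq. (6),
$$
C_l'(c)=\frac{\sigma_w^2\,s_lt_l}{s_{l+1}t_{l+1}}\,\langle\phi'(s_l\,\cdot),\phi'(t_l\,\cdot)\rangle_c.
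$$
The mean value theorem in the variances gives $C_l=C+O(r^l)$ and $C_l'=C'+O(r^l)$, uniformly on $[-1,1]$. In particular $C(c^*)=c^*$, and $\epsilon_l=c_l-c^*$ satisfies
$$
\epsilon_{l+1}=\big(\lambda_c+O(|\epsilon_l|)\big)\epsilon_l+O(r^l).
$$
For large $l$ this gives $|\epsilon_{l+1}|\le\theta|\epsilon_l|+O(r^l)$, so $\epsilon_l=O(\theta^l)$. The sequence $a_l=\epsilon_l/\lambda_c^l$ then satisfies
$$
|a_{l+1}-a_l|\le\delta_l\,(1+|a_l|),\qquad \delta_l=O\big(\theta^l+(r/\lambda_c)^l\big).
$$
Hence $1+|a_l|\le(1+|a_0|)\prod_k(1+\delta_k)<\infty$. The increments of $a_l$ are therefore summable, and $a_l$ converges.

Suppose $\phi'>0$, and let $\Delta_l$ be the difference of two such orbits, with $\Delta_0\ne0$. Then $\Delta_{l+1}/\Delta_l$ is a value of $C_l'$ between the two orbits. It is positive and equals $\lambda_c+O(\theta^l)$. The product argument of Appendix 6.2 shows that $\Delta_l/\lambda_c^l$ has a nonzero limit, so the two values of $A$ differ.

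For $\tanh$, the functions $z\psi(z)$ and $\psi'(z)$ are even and are positive for $z\neq0$. The first is strictly increasing in $|z|$ and the second is strictly decreasing in $|z|$. Their covariance is thus negative, by Chebyshev's association inequality. Using eq. (10), Stein's identity and eq. (12),
$$
0<\lambda_q<\frac{\sigma_w^2}{q^*}\,\mathbb E[Z\psi(Z)]\,\mathbb E[\psi'(Z)]=\frac{\sigma_w^2}{q^*}\big(\mathbb E[\psi'(Z)]\big)^2=C'(0)\le C'(c^*)=\lambda_c.
$$
Finally, $\lambda_c<1$ whenever $\chi_1\ne1$, by Appendix 6.3. $\square$

### 6.5 The depth scale with dropout

**Result:**

Parts (a) and (b) of the theorem hold for $\bar C$, with $\lambda_c=\bar C'(c^*)$ given by eq. (7) at variance $\bar q^*$. Every fixed point $c^*$ of $\bar C$ lies in $[0,1)$ and satisfies $0\le\lambda_c\le\rho$. Hence eq. (9) holds.

**Derivation:**

The proofs of (a), (b), eq. (11) and eq. (12) did not use $C(1)=1$, so they apply to $\bar C$. Put $\beta=\sigma_b^2/\bar q^*$, which is less than $1$ because $\phi\not\equiv0$. The fixed point equation for $\bar q^*$ gives
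$$
\bar C(1)=1-(1-\rho)(1-\beta)<1.
$$
As in eq. (13), $\bar C(0)-\bar C(-c)\le c\,\bar C(1)<c$ for $0<c\le1$, so there is no negative fixed point. Thus $0\le c^*<1$, and $c^*=\bar C(c^*)\ge\beta$. By convexity,
$$
0\le\bar C'(c^*)\le\frac{\bar C(1)-c^*}{1-c^*}=1-\frac{(1-\rho)(1-\beta)}{1-c^*}\le\rho.\qquad\square
$$
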